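# Neyman-Pearson (NP) Type I Error Control Without Quantiles

Claude

*Autonomous unpublished manuscript*

**(Short title: NP Control Without Quantiles)**

## Abstract

The Neyman-Pearson (NP) umbrella algorithm of Tong, Feng and Li thresholds a scoring function at an order statistic of left-out class 0 scores. Its guarantee is a binomial bound on the probability that the type I error exceeds a level $\alpha$. The bound holds for every score distribution and is attained by continuous ones. The standard proofs either locate a population quantile and compare two binomial distributions, or transform the scores into uniform variables. We give a proof that does neither. The violation probability is the supremum of one fixed polynomial over the attainable type I errors above $\alpha$. A continuous distribution attains every error in $(0,1)$, so all continuous distributions give the same, largest, supremum. A single example then determines its value, and the bound and its tightness follow together.

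## Introduction

When one kind of misclassification is much more costly than the other, it is natural to require that its probability, the type I error, stay below a prescribed level. Tong, Feng and Li (*1*) showed how to meet this requirement with high probability for any scoring-type classification method. Their main theorem (Proposition 1 there and here) bounds the *violation rate*, i.e., the probability that the fitted classifier fails the requirement.

Once the scoring function is fixed, this is a statement about one-sided tolerance limits, which go back to Wilks (*2*) and, for arbitrary distributions, to Scheffé and Tukey (*3*). The shortest proofs we know follow two routes. The *critical quantile* route, taken in (*1*) and by Vovk (*4*), finds the threshold at which the type I error crosses $\alpha$ and counts the scores on one side of it. The *uniform transformation* route compares the scores with a uniform sample; it is classical, and recent accounts appear in (*5–7*). A longer route through de Finetti's theorem treats scores without ties (*8*).

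In this paper, we prove the full theorem, including ties and the equality case, from three facts: the binomial formula, the continuity of probability along increasing events, and the intermediate value theorem.

Two of the ideas have precedents. Controlling a data-dependent threshold through fixed thresholds is familiar from work on prediction sets (*9*, *10*). The closest is Park et al. (*9*), whose proof, as we recall it, approaches a critical threshold through nested events. Comparing distributions through the ranges of their distribution functions is the usual explanation of why the Kolmogorov-Smirnov test is conservative for discrete data; see (*11*) for that result. Our contribution is to combine these ideas so that neither a critical threshold nor a comparison of binomial distributions is needed.

## Mathematical Formulation

Let $X$ be a feature vector and $Y\in\{0,1\}$ its label. A base algorithm uses training data to produce a real-valued scoring function $f$. Each threshold $t\in\mathbb{R}$ gives a classifier $I(f(\cdot)>t)$, whose population type I error is

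$$r(t)=\mathbb{P}\left[f(X)>t \mid Y=0\right].$$

Here $(X,Y)$ is a new observation and $f$ is held fixed. The function $r$ is nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. We call its values the *attainable errors*. As in the proof in (*1*), the distribution of the scores means their distribution for the given $f$. Thus the scores are *continuous* when $r$ is continuous.

For integers $1\le k\le n$, define the polynomial

$$v_k(a)=\sum_{j=k}^{n}\binom{n}{j}(1-a)^j a^{n-j},\qquad 0\le a\le 1 .$$

All suprema below are of nonnegative numbers, and an empty supremum is $0$.

## The Violation Rate of the Umbrella Algorithm

The umbrella algorithm sets aside $n$ i.i.d. class 0 observations. Denote their scores by $T_1,\dots,T_n$ and the sorted scores by $T_{(1)}\le\dots\le T_{(n)}$. The classifier of rank $k$ is $\hat\phi_k(\cdot)=I(f(\cdot)>T_{(k)})$. Its population type I error is the random variable $R_0(\hat\phi_k)=r(T_{(k)})$.

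**Proposition 1** (Tong, Feng and Li). *Let the left-out sample be independent of the training data. For every base algorithm, every data distribution, every $k\in\{1,\dots,n\}$ and every $\alpha\in[0,1]$,*

$$\mathbb{P}\left[R_0(\hat\phi_k)>\alpha\right]\le v_k(\alpha)=\sum_{j=k}^{n}\binom{n}{j}(1-\alpha)^j\alpha^{n-j}. \tag{1}$$

*Equality holds if the scores are continuous.*

The proof is in the Supplementary Materials. It rests on the identity

$$\mathbb{P}\left[R_0(\hat\phi_k)>\alpha \,\middle|\, f\right]=\sup\left\{v_k(a): a>\alpha \text{ is an attainable error}\right\}. \tag{2}$$

The score distribution enters the right side only through the set of attainable errors. Ties leave gaps in this set, and removing points cannot increase a supremum.

**Example 1.** Take $n=k=59$ and $\alpha=0.05$, so that $v_k(a)=(1-a)^{59}$. For continuous scores every error in $(0.05,1)$ is attainable, and the violation rate is $0.95^{59}\approx0.048$. For scores with ten equally likely values, the attainable errors above $\alpha$ are $0.1,0.2,\dots,1$, and the violation rate is $0.9^{59}\approx0.002$.

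Given a tolerance $\delta$, the algorithm uses the smallest rank $k$ with $v_k(\alpha)\le\delta$, which exists exactly when $(1-\alpha)^n\le\delta$. By Proposition 1, the classifier obtained from one data split then has type I error at most $\alpha$ with probability at least $1-\delta$.

## Discussion

The two standard routes and the present proof all use the binomial formula once. They differ in what else they must establish. Write $F=1-r$, and let $Q(u)=\inf\{t:F(t)\ge u\}$ be the quantile function.

| Route | Auxiliary construction | Further steps for the bound | Further step for equality |
|---|---|---|---|
| Critical quantile | $q=Q(1-\alpha)$ | Prove $F(t)<1-\alpha\iff t<q$ by right-continuity. Prove $\mathbb{P}[T_1<q]\le1-\alpha$ by a left limit. Prove that binomial tails are monotone in the success probability. | $\mathbb{P}[T_1<q]=1-\alpha$ |
| Uniform transformation | $Q$, and a coupling with uniform variables $U_i$ | Prove $Q(u)\le t\iff u\le F(t)$ by right-continuity. Deduce that the $Q(U_i)$ have the law of the scores and that $F(Q(u))\ge u$. Check that $Q$ commutes with sorting. | $F(Q(u))=u$ |
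| This paper | None; the uniform law serves only as an example | Take one increasing limit along a half-line. | Intermediate value theorem, which also serves to evaluate the bound |

The earlier proofs are already short, and a reader who takes the properties of $Q$ for granted will find the uniform transformation comparable in length. The simplification is that those properties are no longer needed. Nor is the monotonicity of binomial tails, which is used implicitly in the last line of the proof in (*1*) and proved by differentiation in Lemma 1 of (*4*). Here it is a by-product, because the proof yields $v_k(\alpha)=\sup_{\alpha<a<1}v_k(a)$. The endpoints $\alpha=0$ and $\alpha=1$, where a quantile may be infinite, need no separate treatment.

One limit remains, and Remark 2 shows that some use of countable additivity is unavoidable. Identity (2) is a quantile-free form of the exact expression in the proof in (*1*), and we do not claim it as a new result. Like the original proposition, our result concerns one data split and does not cover majority voting over several splits.

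## Supplementary Materials

### Proof of Proposition 1

**Proof:** It suffices to prove both claims conditionally on $f$ and then average. Given $f$, the scores are i.i.d. Since $T_{(k)}\le t$ means that at least $k$ scores are at most $t$, the binomial formula gives

$$\mathbb{P}\left[T_{(k)}\le t\right]=v_k(r(t))\qquad\text{for every } t\in\mathbb{R}. \tag{S1}$$

Because $r$ is nonincreasing, the set $B=\{t:r(t)>\alpha\}$ is either empty or the union of a nondecreasing sequence of half-lines $(-\infty,t]$ with $t\in B$. By continuity of probability and (S1),

$$\mathbb{P}\left[r(T_{(k)})>\alpha\right]=\sup_{t\in B}\mathbb{P}\left[T_{(k)}\le t\right]=\sup_{t\in B}v_k(r(t))\le\sup_{\alpha<a<1}v_k(a), \tag{S2}$$

where $a=1$ may be omitted because $v_k(1)=0$. For continuous scores, $r$ takes every value in $(0,1)$, so the inequality is an equality.

The right side of (S2) does not depend on the score distribution, so we may compute it from any one continuous example. For scores uniform on $[0,1]$, we have $r(t)=1-t$ on $[0,1]$, and almost surely no score equals $1-\alpha$. Hence, by (S1),

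$$\sup_{\alpha<a<1}v_k(a)=\mathbb{P}\left[T_{(k)}<1-\alpha\right]=\mathbb{P}\left[T_{(k)}\le1-\alpha\right]=v_k(\alpha).\qquad\blacksquare$$

**Remark 1:** The two equalities in (S2) are identity (2). For the sequence of half-lines, use the single half-line $B$ if $B$ has a largest element. Otherwise, use any points of $B$ increasing to $\sup B$, which may be $+\infty$. The proof never needs to know which case occurs.

**Remark 2:** The proposition fails for probabilities that are only finitely additive. Give a finite union of intervals mass $1$ if it contains $(-\varepsilon,0)$ for some $\varepsilon>0$, and mass $0$ otherwise. Use this as the score distribution, with $n=k=1$ and $0<\alpha<1$. Then $r(t)=I(t<0)$, and (S1) still holds. However, $B=(-\infty,0)$ has mass $1$, which exceeds $v_1(\alpha)=1-\alpha$.
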